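# A Short Global Convergence Proof for the Boggs–Tolle–Kearsley SQP Algorithm with Sufficient Decrease Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boggs, Tolle and Kearsley proposed a sequential quadratic programming (SQP) algorithm for inequality constrained minimization and sketched a proof of its global convergence. We give a short, complete proof for the algorithm with sufficient decrease tests and two safeguards on its feasibility tolerance. An example shows that with the tests as originally printed the theorem is false. We assume that the iterates stay in a compact set on which the merit function is defined, that the Hessian approximations are bounded and uniformly positive definite, that the subproblems are solvable with bounded multipliers, and that the penalty parameter is small. Every limit point is then a Karush–Kuhn–Tucker (KKT) point, and hence a local solution if all KKT points are strong solutions. The proof never differentiates the exact merit function and makes no use of active sets or of local convergence theory.

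## 1. Introduction

Let $f:\Re^n\to\Re$ and $g:\Re^n\to\Re^m$ be twice continuously differentiable. Our subject is the problem

$$\min_x\ f(x)\quad\text{subject to:}\quad g(x)\le 0. \tag{1.1}$$

At an iterate $x^k$, an SQP method takes a symmetric positive definite matrix $B^k$ and computes a direction $\delta^k$ from

$$\min_\delta\ \nabla f(x^k)^{\mathsf T}\delta+\tfrac12\delta^{\mathsf T}B^k\delta\quad\text{subject to:}\quad \nabla g(x^k)^{\mathsf T}\delta+g(x^k)\le0. \tag{1.2}$$

The length of the step is then chosen with the help of a merit function.

Han [Han77] used an $l_1$ penalty function for this purpose. Boggs and Tolle [BogT84], [BogT89] used the smooth exact penalty function of Fletcher [Fle72] for equality constraints. Boggs, Tolle and Kearsley [BogTK93] extended this to (1.1) by means of slack variables. Their line search uses a cheap approximation $\psi_d^k$ of an exact merit function $\psi_d$, and a tolerance $\eta$ on infeasibility is reset whenever $\psi_d$ rises. Their Theorem 3.1 asserts that if the iterates remain in a compact set, then all limit points are local solutions.

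The proof sketched there rests on separate descent results for three regions: far from feasibility, near feasibility but away from the solutions, and near a solution. The last of these requires identification of the active set. The remaining work is referred to [BogT89]. A full analysis of a later, large scale version of the method appears in [BogKT99]. Our comparison is with [BogTK93]; the texts of [BogT89] and [BogKT99] were not available to us for a detailed comparison.

We replace the three regions by one descent inequality. It implies that $\eta$ can be reset only when the infeasibility exceeds the penalty parameter $d$. Each reset also shrinks a monotone bound on the infeasibility by a fixed factor. So there are finitely many resets, and a telescoping sum finishes the proof.

The theorem cannot be proved exactly as printed, because in that form it is false (§4). We prove its conclusion, from arbitrary starting points, after making explicit the assumptions used in [BogTK93] and making three corrections to the tests of the algorithm. These are listed in §2 and §3.

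The merit functions and the algorithm are due to Boggs, Tolle and Kearsley, as is the plan of passing a decrease in $\psi_d^k$ to $\psi_d$ near feasibility. The steplength argument is Armijo's [Arm66]. A monotone bound on infeasibility is also the basis of funnel methods [GouT10], [KieLV24]. Cycling under a merit function that changes with the iterate was exhibited for Newton's method by Ascher and Osborne [AscO87], and our main example is of the same kind.

In §2 we state the assumptions and derive two estimates. In §3 we give the algorithm and prove convergence. The examples are in §4.

## 2. Two Estimates for the Merit Functions

Write $w=(x,z)$, where $z\in\Re^m$ is a vector of nonnegative slack variables, and let $Z=\operatorname{diag}\{z_1,\dots,z_m\}$. Norms are Euclidean. Set

$$c(w)=g(x)+z,\qquad A(w)=\nabla g(x)^{\mathsf T}\nabla g(x)+Z,\qquad \bar\lambda(w)=-A(w)^{-1}\nabla g(x)^{\mathsf T}\nabla f(x),$$

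and denote the values of these at the iterate $w^k$ by $c^k$, $A_k$ and $\bar\lambda^k$. For $0<d\le1$ the exact and approximate merit functions are

$$\begin{aligned}
\psi_d(w)&=f(x)+\bar\lambda(w)^{\mathsf T}c(w)+\tfrac1d\,c(w)^{\mathsf T}A(w)^{-1}c(w),\\
\psi_d^k(w)&=f(x)+(\bar\lambda^k)^{\mathsf T}c(w)+\tfrac1d\,c(w)^{\mathsf T}A_k^{-1}c(w).
\end{aligned}$$

They agree at $w^k$. The search direction and the slope along it are

$$p^k=(\delta^k,q^k),\qquad q^k=-\left[\nabla g(x^k)^{\mathsf T}\delta^k+c^k\right],\qquad D_k=\nabla\psi_d^k(w^k)^{\mathsf T}p^k.$$

The constraints of (1.2) say that $z^k+q^k\ge0$, so steplengths in $[0,1]$ keep $z$ nonnegative.

When only one iteration is involved we drop the index $k$ and evaluate all functions at $w^k$. If $\lambda$ is a multiplier vector for (1.2), then

$$\nabla f+B\delta+\nabla g\,\lambda=0,\qquad\lambda\ge0,\qquad\lambda^{\mathsf T}(g+\nabla g^{\mathsf T}\delta)=0. \tag{2.1}$$

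A *strong solution* is a local minimizer at which the active gradients are linearly independent and strict complementarity and the second order sufficient conditions hold. Let $K$ be a compact subset of $\{(x,z):z\ge0\}$ that contains the iterates. The assumptions are as follows.

**A1:** Every KKT point of (1.1) is a strong solution.

**A2:** At each $(x,z)\in K$, the gradients $\nabla g_i(x)$ for which $z_i=0$ are linearly independent.

**A3:** There are constants $\beta_1,\beta_2>0$ with $\beta_1I\preceq B^k\preceq\beta_2I$ for all $k$.

**A4:** Each subproblem (1.2) is feasible and has a multiplier vector with $|\lambda^k|\le\Lambda$, for a fixed $\Lambda$.

The first three are the assumptions with the same labels in [BogTK93], with two points of interpretation. There **A1** refers to "local solutions", but a point where $\delta=0$, that is, a KKT point, is counted as a solution (see the proof of Proposition 5 in that paper). Also, we take "uniformly positive definite" to include an upper bound. We use **A1** only in the last line of the convergence proof.

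Assumption **A4** is tacit in [BogTK93]. That paper treats the existence of a strong solution of (1.2) as an implicit hypothesis, and the proof of its Proposition 8 uses bounds on the subproblem solutions and multipliers. The following standard argument shows that the implicit hypothesis, imposed on $K$, gives **A4**.

**Proposition 1.** *Assume* **A3**. *Then* **A4** *holds if for each $(x,z)\in K$ there is a $v$ with $g(x)+\nabla g(x)^{\mathsf T}v<0$. Such a $v$ exists if the subproblem at $x$ has a strong solution.*

**Proof:** By continuity and compactness, $v$ can be chosen from a bounded set so that every component of $g+\nabla g^{\mathsf T}v$ is at most $-\epsilon$, with $\epsilon>0$ fixed. Then (1.2) is feasible, and (2.1) gives

$$\epsilon\sum_i\lambda_i\le-\lambda^{\mathsf T}(g+\nabla g^{\mathsf T}v)=(\nabla f+B\delta)^{\mathsf T}(v-\delta)\le|\nabla f||v|+(|\nabla f|+\beta_2|v|)|\delta|-\beta_1|\delta|^2.$$

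The right side is bounded above uniformly in $\delta$ and $k$. For the last assertion, move slightly from the strong solution in a direction that decreases all of its active constraints. Such a direction exists by linear independence. □

For the rest of §2 and in §3 we assume **A2**–**A4**. The letter $C$ stands for a positive constant, possibly different at each occurrence, that depends only on $f$, $g$, $K$, $\beta_1$, $\beta_2$ and $\Lambda$. *It never depends on $k$, on $d$, or on the steplength.*

Since $u^{\mathsf T}Au=|\nabla g\,u|^2+\sum_i z_iu_i^2$, **A2** makes $A$ positive definite on $K$. Hence $A^{-1}$ and $\bar\lambda$ are bounded on $K$. They are also Lipschitz on $K$, because

$$A(w)^{-1}-A(w')^{-1}=A(w)^{-1}\left[A(w')-A(w)\right]A(w')^{-1}.$$

By (2.1), **A3** and **A4** we have $|p|\le C$, so all trial points $w+\alpha p$ with $0\le\alpha\le1$ lie in a fixed ball. The derivative of $c$ along $p$ is $\nabla g^{\mathsf T}\delta+q=-c$, and Taylor's theorem gives

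$$|c(w+\alpha p)|\le(1-\alpha)|c|+C\alpha^2|p|^2,\qquad 0\le\alpha\le1. \tag{2.2}$$

The first estimate holds at every iterate, whether or not it is near a solution.

**Proposition 2.** *There are constants $\gamma>0$ and $d_1\in(0,1]$ such that, for $d\le d_1$,*

$$-D\ \ge\ \gamma\left(|p|^2+\lambda^{\mathsf T}z+\tfrac1d|c|^2\right). \tag{2.3}$$

**Proof:** Put $t=(\delta^{\mathsf T}B\delta+\lambda^{\mathsf T}z)^{1/2}$. By (2.1),

$$\nabla f^{\mathsf T}\delta=-\delta^{\mathsf T}B\delta+\lambda^{\mathsf T}g=-t^2+\lambda^{\mathsf T}c.$$

As the derivative of $c$ along $p$ is $-c$, it follows that

$$D=-t^2+(\lambda-\bar\lambda)^{\mathsf T}c-\tfrac2d\,c^{\mathsf T}A^{-1}c.$$

Again by (2.1),

$$A(\lambda-\bar\lambda)=\nabla g^{\mathsf T}(\nabla g\,\lambda+\nabla f)+Z\lambda=-\nabla g^{\mathsf T}B\delta+Z\lambda.$$

The entries of $Z\lambda$ are nonnegative and their sum $\lambda^{\mathsf T}z$ is bounded, so $|Z\lambda|\le\lambda^{\mathsf T}z\le Ct$. Thus $|\lambda-\bar\lambda|\le Ct$, and

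$$(\lambda-\bar\lambda)^{\mathsf T}c\le\tfrac12t^2+C|c|^2.$$

With $a=1/\max_K|A|$ we have $c^{\mathsf T}A^{-1}c\ge a|c|^2$. Therefore, for $d\le\min\{1,a/C\}$,

$$-D\ge\tfrac12t^2+\tfrac ad|c|^2.$$

This gives (2.3), since $\lambda^{\mathsf T}z\le t^2$ and $|p|\le C(t+|c|)$. □

The second estimate shows that, at a point whose infeasibility is at most $d$, the two merit functions differ by a small fraction of the predicted decrease.

**Proposition 3.** *There is a constant $C_1$ with the following property. If $d\le d_1$, $0\le\alpha\le1$, and $w^+=w+\alpha p$ lies in $K$ and satisfies $|c(w^+)|\le d$, then*

$$|\psi_d(w^+)-\psi_d^k(w^+)|\le C_1\sqrt d\ \alpha|D|.$$

**Proof:** Let $r=|c(w^+)|$. The two functions differ only in the point at which $\bar\lambda$ and $A^{-1}$ are evaluated. These are Lipschitz on $K$, so

$$|\psi_d(w^+)-\psi_d^k(w^+)|\le C\alpha|p|\,(r+r^2/d)\le2C\alpha|p|\,r.$$

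Combining $r\le d$ with (2.2), and bounding a minimum by a geometric mean, we get

$$r\le|c|+\min\{d,\,C|p|^2\}\le|c|+\sqrt{Cd}\,|p|.$$

By (2.3), $|p|\le\sqrt{|D|/\gamma}$ and $|c|\le\sqrt{d|D|/\gamma}$. Hence $|p|\,r\le C\sqrt d\,|D|$. □

## 3. Global Convergence of the Algorithm

Fix constants $0<\sigma'<\sigma<1$ and $0<\tau<1$. Steps 1–7 below are numbered as in [BogTK93]. We omit the stopping test, so that the sequence of iterates is infinite.

**Algorithm**

1. Choose $d>0$, $x^0$, $B^0$, $z^0\ge0$ and $\eta_0>0$. Set $k=0$.

2. Compute $\delta^k$ from (1.2).

3. Form $q^k$, $p^k$ and $D_k$.

4. Take the first $\alpha$ among $1,\tau,\tau^2,\dots$ for which
$$\psi_d^k(w^k+\alpha p^k)\le\psi_d(w^k)+\sigma\alpha D_k. \tag{3.1}$$

5. If necessary, continue along the same sequence until $\alpha$ satisfies both (3.1) and
$$|c(w^k+\alpha p^k)|\le\max\{\eta_k,\ (1-\sigma\alpha)|c^k|\}. \tag{3.2}$$
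Call the result $\alpha^k$.

6. Set $w^{k+1}=w^k+\alpha^kp^k$.

7. If
$$\psi_d(w^{k+1})\le\psi_d(w^k)+\sigma'\alpha^kD_k, \tag{3.3}$$
keep $\eta_{k+1}=\eta_k$. Otherwise *reset* the tolerance to $\eta_{k+1}=\frac12|c^k|$, or to $\frac12\eta_k$ if $c^k=0$.

8. Choose $B^{k+1}$, increase $k$ by one, and return to Step 2.

This differs from the printed algorithm in three respects.

(i) Each decrease is a sufficient decrease, and steplengths are found by backtracking. The introduction and the proof sketch of [BogTK93] both call for sufficient decrease, but the displayed tests are bare inequalities. In particular, the printed Step 7 has $\sigma'=0$.

(ii) Step 5 stops as soon as the trial point is within the tolerance. The printed step, once invoked, continues until $|c|<|c^k|$, which is impossible if $c^k=0$.

(iii) The tolerance is kept positive. The printed values $\eta_0=2|g(x^0)|^2$ and $\eta_{k+1}=\frac12|c^k|$ are admissible here whenever they are nonzero.

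A reset can increase $\eta_k$, so we work instead with

$$M_k=\max\{\eta_k,\ |c^k|\}>0.$$

By (3.2), $|c^{k+1}|\le M_k$. Also, $\eta_{k+1}$ is either equal to $\eta_k$ or at most $\frac12M_k$. Hence *$M_k$ is nonincreasing.*

**Proposition 4.** *There is a constant $\kappa\in(0,1)$, independent of $k$ and $d$, such that for $d\le d_1$ the line search terminates with $\alpha^k\ge\kappa\min\{d,M_k\}$.*

**Proof:** The Hessian of $\psi_d^k$ has norm at most $C/d$ on the ball containing the trial points. By (2.3), $D\le0$ and $|p|^2\le|D|/\gamma$. Therefore

$$\psi_d^k(w+\alpha p)\le\psi_d(w)+\alpha D+\tfrac Cd\,\alpha^2|D|,$$

and (3.1) holds when $C\alpha\le(1-\sigma)d$.

Since $p$ is bounded, (2.2) shows that when $C\alpha\le(1-\sigma)M_k$,

$$|c(w+\alpha p)|\le(1-\alpha)M_k+\alpha(1-\sigma)M_k=(1-\sigma\alpha)M_k.$$

This implies (3.2), whether $M_k$ equals $\eta_k$ or $|c^k|$.

Taking a common $C\ge1$, both tests hold for all $\alpha\le(1-\sigma)\min\{d,M_k\}/C$. So $\kappa=\tau(1-\sigma)/C$ will serve. □

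**Theorem 3.1.** *Let*

$$0<d\le\bar d=\min\{d_1,\ (\sigma-\sigma')^2/C_1^2\}.$$

*Suppose that the iterates of the Algorithm remain in the compact set $K$ and that* **A2**–**A4** *hold. Then the tolerance is reset only finitely often, and every limit point of $\{x^k\}$ is a KKT point of (1.1). If* **A1** *also holds, every limit point is a strong local solution of (1.1).*

**Proof:** If $|c^{k+1}|\le d$, then Proposition 3 and (3.1) give

$$\psi_d(w^{k+1})\le\psi_d^k(w^{k+1})+(\sigma-\sigma')\alpha^k|D_k|\le\psi_d(w^k)+\sigma'\alpha^kD_k,$$

and there is no reset. Consequently a reset at iteration $k$ implies

$$M_k\ge M_{k+1}\ge|c^{k+1}|>d, \tag{3.4}$$

and then $\alpha^{k+1}\ge\kappa d$ by Proposition 4. The reset gives $\eta_{k+1}\le\frac12M_k$, so Step 7 and (3.2) at the next iteration yield

$$\eta_{k+2}\le\tfrac12M_k,\qquad|c^{k+2}|\le\max\{\tfrac12,\ 1-\sigma\kappa d\}\,M_k.$$

Each reset therefore reduces $M_k$ by a fixed factor within two iterations. Infinitely many resets would force $M_k\to0$, contrary to (3.4).

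It follows that for all large $k$ the inequality (3.3) holds and $\eta_k$ equals a constant $\eta>0$. For these $k$, Proposition 4 gives

$$\psi_d(w^k)-\psi_d(w^{k+1})\ge\sigma'\kappa\min\{d,\eta\}\,|D_k|.$$

As $\psi_d$ is bounded on $K$, summation shows that $D_k\to0$. By (2.3),

$$\delta^k\to0,\qquad c^k\to0,\qquad(\lambda^k)^{\mathsf T}z^k\to0.$$

Let $x^*$ be a limit point, and pass to a subsequence on which $(x^k,z^k,\lambda^k)\to(x^*,z^*,\lambda^*)$. The limits above, together with (2.1) and **A3**, give

$$\nabla f(x^*)+\nabla g(x^*)\lambda^*=0,\qquad g(x^*)=-z^*\le0,\qquad\lambda^*\ge0,\qquad(\lambda^*)^{\mathsf T}g(x^*)=0.$$

Thus $x^*$ is a KKT point, and under **A1** it is a strong local solution. □

We add two comments. First, the bound on $d$ makes precise the "appropriate value of $d$" that is assumed in [BogTK93]. It depends on $K$ and on the constants above, but not otherwise on $w^0$ or $\eta_0$. As in the original theorem, $d$ is held fixed.

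Second, backtracking enters only through Proposition 4. The proof applies to any line search that delivers (3.1), (3.2) and a lower bound of that form.

## 4. Examples

The following examples concern the algorithm as printed in [BogTK93]. They use its initialization: $z_i^0=-g_i(x^0)$ if this is positive, $z_i^0=1$ otherwise, and $\eta_0=2|g(x^0)|^2$.

**1. With the printed Step 7 the theorem fails for every $d>0$, even if Step 4 uses the Armijo test.** Let $h:\Re\to\Re$ be any smooth function such that

$$h(0)<0,\qquad xh'(x)>0\ \ (x\ne0),\qquad h(\pm1)=8,\qquad h'(1)=4,\qquad h'(-1)=-12.$$

Take $f(x)=-\cos\pi x$ and $g(x)=(h(x),h(-x))^{\mathsf T}$. The feasible set is an interval inside $(-1,1)$. At a feasible $x\ne0$, the derivatives $f'$, $g_1'$ and $g_2'$ all have the sign of $x$. So the only KKT point is $0$. It is a strong solution, and **A1** holds.

Start at $x^0=1$, so that $z^0=(1,1)$ and $\eta_0=256$. At $x=\pm1$ we have $f=1$, $f'=0$ and $\bar\lambda=0$, and the solution of (1.2) is $\delta=\mp2$ for any $B>0$. Put

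$$N_k=(c^k)^{\mathsf T}A_k^{-1}c^k,\qquad N_k^+=(c^{k+1})^{\mathsf T}A_k^{-1}c^{k+1}.$$

Unit steps produce the following values, after which $w^3=w^1$.

| $k$ | $x^k$ | $z^k$ | $c^k$ | $\nabla g(x^k)$ | $N_k$ | $N_k^+$ |
|---|---|---|---|---|---|---|
| 0 | $1$ | $(1,1)$ | $(9,9)$ | $(4,12)$ | $5346/161$ | $640/161$ |
| 1 | $-1$ | $(0,16)$ | $(8,24)$ | $(-12,-4)$ | $260/9$ | $4$ |
| 2 | $1$ | $(16,0)$ | $(24,8)$ | $(4,12)$ | $260/9$ | $4$ |

Here $D_k=-2N_k/d$ and $N_k^+<N_k/5$, so the unit step satisfies (3.1) for every $\sigma\le2/5$. Step 5 is never invoked, since $|c^k|<256$. The values $\psi_d(w^k)=1+N_k/d$ never increase, so the printed Step 7 never changes $\eta$.

The iterates therefore alternate forever between two infeasible points. Yet **A2**–**A4** hold with $K=\{w^0,w^1,w^2\}$ and $B^k=1$. Thus Theorem 3.1 holds for every $\sigma'\in(0,\sigma)$ and fails for $\sigma'=0$.

**2. The printed Step 5 need not terminate.** Take $f(x)=\frac12x^2$, $g(x)=x^2-1$, $B^0=1$, and $x^0$ slightly less than $1$. Then $c^0=0$, $\delta^0=-x^0$ and $c(w^0+\alpha p^0)=(\alpha x^0)^2$. For fixed $d$, as $x^0\to1$ the Armijo steplength stays bounded away from zero while $\eta_0\to0$. Step 5 is then invoked, and it asks for $|c|<0$.

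**3. Assumption A1 must refer to KKT points.** For $f(x)=-x^2$ and $g(x)=x^2-1$, both local minimizers are strong solutions. Started at $x^0=0$, however, the method computes $p^0=0$ and never leaves this maximizer.
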